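# Tracking with MRAC-RL at Any Average Sampling Rate under Lipschitz Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** MRAC-RL places an adaptive inner loop under a policy trained in simulation. Its tracking theorem needs continuous, exact state measurements. For plants with matched, linearly parameterized uncertainty and an unknown invertible input gain, we construct an inner loop that reads a fixed number of noisy state samples per time window, for windows of any length. The reference is bounded and known one window ahead, the controller chooses the sampling instants, and the input is unconstrained and may vary between samples. For globally Lipschitz nonlinearities nothing else is measured. For locally Lipschitz ones we add a guard that monitors the state continuously and acts only above a threshold.

Given a bound on the parameters and the reference, the tracking error, including its intersample values, has finite gain from model error and noise in every $\ell^q$ norm over windows, $0<q\le\infty$. Its asymptotic size is at most proportional to that of the noise. No excitation, noise bound or control direction is assumed. Without the prior bound, for any preassigned finite $q$ and noise in $\ell^q$, a randomized version gives an error in $\ell^q$ almost surely. The construction is not computationally efficient.

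## I. INTRODUCTION

A policy obtained by reinforcement learning (RL) in a simulator can fail on a plant whose parameters differ from the simulated ones. Guha and Annaswamy [1] address this by running the policy on the simulator and using model reference adaptive control (MRAC) to make the plant follow the simulated state. They treat a single-input chain of integrators with an input gain of known sign. Their Theorem 1 gives bounded solutions and a tracking error that tends to zero.

That theorem assumes exact measurements at every instant, although the experiments in [1] update the input every 50 ms. It does not cover noise, and it does not bound the total cost of adaptation. Sampling is a real obstacle. Over a long interval the state depends nonlinearly on the unknown parameters, and the error can vanish at the samples while persisting between them.

We show that, with a different inner loop, exact asymptotic tracking is possible at any positive average sampling rate. The controller must choose the instants, and a nonlinearity that is not globally Lipschitz also calls for a threshold guard. Theorem 1 assumes a known bound on the parameters and the reference. It bounds, for every $\varepsilon$ at once, the number of windows in which the error exceeds a fixed multiple of $\varepsilon$. Theorem 2 removes the prior bound when a prescribed power of the noise is summable. It applies to all plants of [1], and also to multi-input plants with unknown control directions.

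### A. Related Work

*1) Learning-Based Control:* The closest work is [2], which extends [1] to multi-input systems, high-order tuners and input limits, and proves parameter convergence under persistent excitation. It uses continuous state measurements. Ho et al. [3] obtain finite mistake bounds for discrete-time nonlinear systems from a compact model class, a robust control oracle, and models consistent with all past transitions. Our bound also covers intersample behavior and charges separately for each noisy window.

Our learning rule uses weighted majority [4], mixing with a prior [5], and a separate distribution for each scale, as in contextual search [6]. Corrupted feedback in that problem is studied in [7]. Here the learner is told only the size of its error, up to a constant factor and noise, in a seminorm that changes in each round.

*2) Adaptive Control:* Regulation-triggered least squares [8] avoids excitation assumptions but integrates the measured state. The design in [9] reaches an assignable residual set without parameter or disturbance bounds, using continuous feedback and known signs. The event-triggered designs in [10] let the closed loop determine the update rate. Arbitrarily sparse sampling is treated in [11] for known nonlinear plants, while for nonparametric uncertainty the sampling period cannot be arbitrary [12].

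For linear discrete-time plants, Shahab and Miller [13] prove convolution bounds on the plant signals, and hence bounded gains, as well as a square-summable tracking error in the absence of noise. Many adaptive laws burst under small noise when excitation is lacking [14]. Feuer and Goodwin [15] observe that performance claims for ideal models can be met by impractical identification schemes. For these reasons we bound the tracking error itself and allow noise and parameter jumps. We know of no earlier result that gives these guarantees at an arbitrary sampling rate.

Section II states the problem. Section III gives the controller and the main theorem. Section IV removes the prior bound, treats costs, and proves three limitations. Section V concludes.

## II. PROBLEM STATEMENT

The target system is
$$\dot x=Ax+B\,[\alpha^T\zeta(x)+\Lambda u]+w,\qquad y=x+d,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^{n_u}$. The pair $(A,B)$ is known and controllable, and $B$ has full column rank, with left inverse $B^+$. The map $\zeta:\mathbb R^n\to\mathbb R^p$ is known and locally Lipschitz. The matrix $\alpha$ and the invertible matrix $\Lambda$ are unknown. The disturbance $w$ and the sensor noise $d$ are measurable and locally bounded. We write $|\cdot|$ for the Euclidean and Frobenius norms.

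The plant of [1] is the case $\dot x_i=\delta_ix_{i+1}$ for $i<n$, with $\delta_i\ne0$, $B=[0,\dots,0,1]^T$, $\Lambda=b$ and $w=d=0$.

### A. The Offline Policy

The trained policy supplies the input $u_r$ of the reference system
$$\dot x_r=Ax_r+Bv_r,\qquad v_r=\alpha_r^T\zeta(x_r)+\Lambda_ru_r,\tag{2}$$
where $\alpha_r$ and the invertible $\Lambda_r$ are nominal values. System (2) receives no signal from the plant, so it can be simulated ahead of real time. The tracking error is $e=x-x_r$.

### B. Modeling Uncertainty and Measurements

Fix any $h>0$. Put $t_k=kh$, and call $I_k=[t_k,t_{k+1}]$ window $k$. With $m=n_u+p$, the controller of Section III takes at most $m+1$ samples of $y$ per window. Define
$$E_k=\max_{I_k}|e|,\qquad \nu_k=\sup_{I_k}(|w|+|d|),\qquad \Delta=|\alpha-\alpha_r|+|\Lambda-\Lambda_r|.$$
We include the initial error in the noise sequence by setting $\nu_{-1}=|e(0)|$.

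Let $\operatorname{lg}a$ be the number of integers $i\ge0$ with $2^i<a$. It equals $\lceil\log_2a\rceil$ for $a>1$ and zero for $a\le1$.

### C. Example

A pendulum with unknown mass, length and friction has the form $\ddot x_1=\alpha_1\sin x_1+\alpha_2\dot x_1+bu$. Here $\zeta$ is globally Lipschitz and $m=3$. Given bounds on the parameters, Theorem 1 yields exact asymptotic tracking of a bounded reference from four noise-free samples per window, however long the window is.

## III. AN ONLINE POLICY BASED ON SPARSE SAMPLES

*Assumption A1:* The signals $x_r$ and $u_r$ are measurable and bounded, and their values on $I_k$ are available at time $t_k$.

*Assumption A2:* A number $N\ge1$ is known that bounds $|\alpha|$, $|\Lambda|$, $|\Lambda^{-1}|$, their nominal counterparts, $\sup|x_r|$ and $\sup|u_r|$.

Boundedness of the reference is also what the proof in [1] requires of the policy. Below, $C,C_0,C_1,\dots$ denote constants that depend only on $A,B,\zeta,h,N$, and $C$ may change from line to line. The controller uses two such constants, an integer $\lambda\ge1$ and a number $\kappa\ge1$, which are fixed in Lemma 2.

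### A. The Controller

**Plan.** At time $t_k$, read $\sigma_k=y(t_k)-x_r(t_k)$. Let
$$\Gamma=\int_0^he^{-A\tau}BB^Te^{-A^T\tau}d\tau,$$
which is invertible by controllability. On $I_k$ define
$$v=v_r-B^Te^{-A^T(t-t_k)}\Gamma^{-1}\sigma_k,\qquad \dot z=Az+Bv,\qquad z(t_k)=y(t_k).$$
Then $z(t_{k+1})=x_r(t_{k+1})$ and $|z-x_r|+|v-v_r|\le C|\sigma_k|$. Put
$$\phi=\begin{bmatrix}v\\ \zeta(z)\end{bmatrix},\qquad a_k=1+|\sigma_k|+\sup_{I_k}|\phi|,\qquad \gamma(\tau)=\int_{t_k}^{t_k+\tau}\phi\,dt.$$
All of these are known at $t_k$.

The ideal gain is $K^*=\Lambda^{-1}[I,\,-\alpha^T]$, and its nominal value is $K_r$. Both belong to
$$\mathcal K=\{K:|K-K_r|\le\rho\},\qquad\rho=2N(N+1),$$
and $\Delta_K:=|K^*-K_r|\le C\Delta$. On window $k$ the input is
$$u=K_k\phi+g,\tag{3}$$
where the gain $K_k\in\mathcal K$ is selected below.

**Guard.** If $\zeta$ is globally Lipschitz, set $g=0$. Otherwise we use nonlinear damping [16] whose direction changes with the distance from the plan, in the manner of [17], [18].

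Let $O_0,O_1,\dots$ be dense in the orthogonal $n_u\times n_u$ matrices, and let $\operatorname{val}(j)$ be the exponent of $2$ in $j$. Define $O(r)=0$ on $[0,1]$ and $O(r)=O_{\operatorname{val}(j)}$ on $[4^j,3\cdot4^j]$ for $j\ge1$, with linear interpolation in between. With $\hat s=B^+(y-z)$, set
$$g=-G_k(|y-z|)\,O(|\hat s|)\,\hat s,\qquad G_k(r)=a_k+r+\max\{|\zeta(\xi)|:|\xi|\le\max_{I_k}|z|+2r\}.$$
This feedback is locally Lipschitz in $y$ and vanishes when $|\hat s|\le1$.

**Samples.** Consider the curve $\gamma_\lambda(\tau)=e^{-\lambda\tau}\gamma(\tau)$ on $[0,h]$. Choose at most $m$ instants $\tau_i$ such that the vectors $\gamma_\lambda(\tau_i)$ form a basis of maximal volume for the span of the curve. This is a barycentric spanner [19]: by Cramer's rule, each point of the curve is a combination of these vectors with coefficients in $[-1,1]$. Hence, for every matrix $M$,
$$\max_\tau|M\gamma_\lambda(\tau)|\le m\max_i|M\gamma_\lambda(\tau_i)|.\tag{4}$$
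An empty maximum is zero. Sample at the times $t_k+\tau_i$ and define
$$\mu_k=\frac1{a_k}\max_i|(y-z)(t_k+\tau_i)|,\qquad \|K\|_k=\frac1{ha_k}\max_\tau|K\gamma(\tau)|.$$
The seminorm $\|\cdot\|_k$ is known at $t_k$ and satisfies $\|K\|_k\le|K|$. Write $\mathcal B(K,r)$ for its closed balls.

**Weights.** Let $J=n_um$, $R=4\kappa^2$ and $\beta=\frac12(4R+1)^{-J}$. Each level $j\ge0$ has a scale and a finite grid,
$$\varepsilon_j=2^{1-j}\rho,\qquad \mathcal G_j=\mathcal K\cap\big(K_r+J^{-1/2}\varepsilon_j\mathbb Z^{n_u\times m}\big),$$
and a probability distribution $P_j$ on that grid. Its initial value $P_j^0$ gives each $K\neq K_r$ the mass
$$c_0(1+|K-K_r|/\varepsilon_j)^{-J-1}.$$
Here $c_0\in(0,\frac12]$ is independent of $j$ and small enough that these masses sum to at most $\beta/2$. The remaining mass is placed on $K_r$.

**Selection at $t_k$.** Start from $Q_0=K_r$. Given $Q_j$, proceed as follows.

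- If $P_{j+1}(\mathcal B(Q_j,R\varepsilon_j))<\frac12$, stop and set $K_k=Q_j$.
- Otherwise choose $Q_{j+1}\in\mathcal G_{j+1}\cap\mathcal B(Q_j,R\varepsilon_j)$ with $P_{j+1}(\mathcal B(Q_{j+1},\varepsilon_{j+1}))\ge\beta$. Take $K_r$ whenever it qualifies.

To see that $Q_{j+1}$ exists, take a maximal $\varepsilon_{j+1}$-separated set of grid points in the ball. A volume comparison, modulo the kernel of the seminorm, bounds its size by $(4R+1)^J$. The $\varepsilon_{j+1}$-balls around these points cover mass at least $\frac12$, so one of them has mass at least $\beta$.

Under the update rule below, only finitely many levels differ from their initial values at any time. Beyond those levels, every set of mass at least $\frac12$ contains $K_r$. So if the procedure never stops, then $Q_j=K_r$ from a known index on, and we set $K_k=K_r$. In either case, each constructed $Q_j$ satisfies
$$P_j(\mathcal B(Q_j,\varepsilon_j))\ge\beta,\qquad\|K_k-Q_j\|_k\le2R\varepsilon_j.\tag{5}$$

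**Update at $t_{k+1}$.** Call $K\in\mathcal G_j$ *refuted at level $j$* if
$$\|K-K_k\|_k>\kappa(\mu_k+2\varepsilon_j)\quad\text{or}\quad\mu_k>\kappa(\|K-K_k\|_k+2\varepsilon_j).\tag{6}$$
If $\mu_k=0$, change nothing. Otherwise let $i_k$ be the least $i\ge0$ with $\mu_k>\kappa(2R+3)\varepsilon_i$. Update every level $j\le i_k$ whose refuted points have mass at least $\beta$. To do so, halve their masses, normalize to obtain $\tilde P_j$, and set
$$P_j\leftarrow(1-\beta/4)\tilde P_j+(\beta/4)P_j^0.\tag{7}$$

### B. Stability and Tracking

***Theorem 1:*** *Let A1 and A2 hold and let $h>0$. Apply the controller above, with the guard if $\zeta$ is not globally Lipschitz. For all $x(0)$, $w$ and $d$, the closed loop has a unique solution on $[0,\infty)$, and for every $\varepsilon>0$,*
$$\#\{k\ge0:E_k>C\varepsilon\}\le C\Big[\operatorname{lg}^2\frac\Delta\varepsilon+\sum_{k\ge-1}\operatorname{lg}\frac{\nu_k}\varepsilon\Big].\tag{8}$$
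*Moreover:*

*(a) For every $0<q\le\infty$ we have $\|E\|_{\ell^q}\le C(q)\,(\Delta+\|\nu\|_{\ell^q})$, where $C(q)$ also depends on $q$. If $\nu$ is bounded, so are $x$ and $u$.*

*(b) $\limsup_{t\to\infty}|e(t)|\le C\limsup_{k\to\infty}\nu_k$. If $\limsup\nu_k<1/C$, then $g=0$ after a finite time.*

*(c) Suppose the parameters change, but are constant and satisfy A2 from time $t_{k_0}$ on. Without any reset, (8) holds for the windows $k\ge k_0$, with $\Delta$ replaced by $1$, the sum starting at $k_0-1$, and $\nu_{k_0-1}$ replaced by $|e(t_{k_0})|$.*

The proof uses three lemmas. On $I_k$ put
$$\eta=x-z,\qquad H_k=\max_{I_k}|\eta|,\qquad D_k=\|K_k-K^*\|_k\le2\rho.$$
Since $\Lambda K^*\phi=v-\alpha^T\zeta(z)$, we have $\eta(t_k)=-d(t_k)$ and
$$\dot\eta=A\eta+B\big[\alpha^T(\zeta(x)-\zeta(z))+\Lambda(K_k-K^*)\phi+\Lambda g\big]+w.\tag{9}$$
The construction of the plan gives
$$|\sigma_0|\le\nu_{-1}+\nu_0,\qquad|\sigma_{k+1}|\le H_k+\nu_k,\qquad|E_k-H_k|\le C|\sigma_k|.\tag{10}$$
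The first two lemmas hold for arbitrary gains $K_k\in\mathcal K$, so their constants do not depend on the learning rule.

***Lemma 1:*** *The solution exists and is unique on every window. When the guard is used, $H_k\le C(1+\nu_k)$.*

*Proof:* Without the guard the vector field is globally Lipschitz. With the guard it is locally Lipschitz, so it suffices to prove the bound on the maximal interval of existence.

Write $\Lambda=SU$ with $S\succeq I/N$ and $U$ orthogonal. By compactness there is an index $i\le C$ with $|O_i-U^T|\le1/(2N^2)$. Then $s^T\Lambda O_is\ge|s|^2/(2N)$ for all $s$. Any $2^{i+1}$ consecutive positive integers include one with valuation $i$. So for a large constant $C_1$, chosen below, there is $j\ge1$ with
$$\operatorname{val}(j)=i,\qquad C_1(1+\nu_k)\le4^j\le C(1+\nu_k).$$

Let $s=B^+\eta$, and suppose that $\frac32\,4^j\le|s|\le2\cdot4^j$. For large $C_1$ this implies $O(|\hat s|)=O_i$ and $|\eta|\ge2\nu_k$. Hence $|\eta|\le2|y-z|$ and $\nu_k\le|y-z|$. By (9) and the definition of $G_k$,
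$$|\dot s-\Lambda g|\le C_2G_k(|y-z|),$$
with $C_2$ independent of $C_1$. For large $C_1$ it follows that
$$s^T\dot s\le G_k(|y-z|)\,|s|\Big(C_2+N|B^+|\nu_k-\frac{|s|}{2N}\Big)<0.$$
Initially $|s|\le|B^+|\nu_k<\frac32\,4^j$. Therefore $|s|\le2\cdot4^j$ throughout.

The remaining component $\xi=\eta-Bs$ satisfies $\dot\xi=(I-BB^+)(A\xi+ABs+w)$ and $|\xi(t_k)|\le C\nu_k$. Gronwall's inequality on an interval of length $h$ gives the bound. ∎

Call window $k$ *regular* if $\zeta$ is globally Lipschitz or if $\max(\nu_{k-1},\nu_k)\le1$. Set $\bar\nu_k=\nu_k/a_k$ in regular windows and $\bar\nu_k=\max(\nu_{k-1},\nu_k)$ in the others.

***Lemma 2:*** *The constants $\lambda$ and $\kappa$ can be chosen so that, in every regular window,*
$$H_k\le C(a_k\mu_k+\nu_k),\qquad H_k\le C(a_kD_k+\nu_k),\tag{11}$$
*and, in every window,*
$$D_k\le\kappa(\mu_k+\bar\nu_k),\qquad\mu_k\le\kappa(D_k+\bar\nu_k).\tag{12}$$

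*Proof:* Consider a regular window. If the guard is used, Lemma 1 and (10) bound $\sigma_k$, $a_k$, $z$ and $x$ by $C$. So with or without the guard,
$$|\zeta(x)-\zeta(z)|\le C|\eta|,\qquad |g|\le C(|\eta|+\nu_k).$$
Measure time $\tau$ from $t_k$ and put $M=B\Lambda(K_k-K^*)$. Integrating (9) gives
$$\eta(\tau)=M\gamma(\tau)+r(\tau),\qquad|r(\tau)|\le L\nu_k+L\int_0^\tau|\eta|,\tag{13}$$
where the constant $L$ does not depend on $\lambda$ or $\kappa$.

Fix an integer $\lambda\ge2(m+1)L$ and use the Bielecki norm $|f|_\lambda=\max_\tau e^{-\lambda\tau}|f(\tau)|$. Then $|r|_\lambda\le L\nu_k+(L/\lambda)|\eta|_\lambda$. At the sampling instants $|\eta|\le a_k\mu_k+\nu_k$. By (4) and (13),
$$|\eta|_\lambda\le m(a_k\mu_k+\nu_k)+(m+1)|r|_\lambda\le ma_k\mu_k+C\nu_k+\tfrac12|\eta|_\lambda.$$
Since $H_k\le e^{\lambda h}|\eta|_\lambda$, the first inequality in (11) follows. Gronwall's inequality in (13) gives the second.

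Multiplying (13) by $\Lambda^{-1}B^+$ gives $a_kD_k\le C(H_k+\nu_k)$. Also $a_k\mu_k\le H_k+\nu_k$. Together with (11), these prove (12) in regular windows for large $\kappa$.

In any other window the guard is used and $\bar\nu_k>1$. Thus $D_k\le2\rho\bar\nu_k$, and $\mu_k\le H_k+\nu_k\le C\bar\nu_k$ by Lemma 1. ∎

***Lemma 3:*** *There is $C_0\ge1$ with the following property. Let $\mathcal I$ be an interval of indices on which (12) holds for a fixed $K^*\in\mathcal K$. For every $\varepsilon>0$,*
$$\#\{k\in\mathcal I:D_k>C_0\varepsilon\}\le C_0\Big[\operatorname{lg}^2\frac{\Delta_*}\varepsilon+\sum_{k\in\mathcal I}\operatorname{lg}\frac{\bar\nu_k}\varepsilon\Big],\tag{14}$$
*where $\Delta_*=4\rho$. If $\mathcal I$ starts at $0$, one may take $\Delta_*=\Delta_K$.*

*Proof: Step 1: if $\mu_k>0$, some level $j\le i_k$ is updated.* Suppose first that $Q_{i_k}$ was constructed. By (5), every point of $\mathcal B(Q_{i_k},\varepsilon_{i_k})$ lies within $(2R+1)\varepsilon_{i_k}$ of $K_k$. The second test in (6) refutes all these points at level $i_k$, and they have mass at least $\beta$.

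Otherwise the selection stopped at some $j<i_k$, with $K_k=Q_j$. If $\mu_k>3\kappa\varepsilon_j$, the second test refutes all of $\mathcal B(Q_j,\varepsilon_j)$ at level $j$. If $\mu_k\le3\kappa\varepsilon_j$, then $\kappa(\mu_k+2\varepsilon_{j+1})\le R\varepsilon_j$. The first test then refutes, at level $j+1$, every point outside $\mathcal B(Q_j,R\varepsilon_j)$. By the stopping rule, those points have mass greater than $\frac12$.

*Step 2: updates at one level.* Let $U_j$ be the number of updates of level $j$ in $\mathcal I$, and let $F_j=\#\{k\in\mathcal I:\bar\nu_k>\varepsilon_j\}$. We may assume that $\mathcal I$ is finite.

If $\Delta_K\le\varepsilon_j$, put $K_j^*=K_r$. Otherwise obtain $K_j^*\in\mathcal G_j$ by rounding each entry of $K^*$ toward $K_r$. In both cases
$$|K_j^*-K^*|\le\varepsilon_j,\qquad P_j^0(K_j^*)\ge c_0(1+\Delta_K/\varepsilon_j)^{-J-1}.$$
By (12) and the triangle inequality, $K_j^*$ is not refuted at level $j$ when $\bar\nu_k\le\varepsilon_j$.

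After the halving, the total mass is at most $1-\beta/2$. So an update multiplies the mass of an unrefuted point by at least $(1-\beta/4)/(1-\beta/2)\ge1+\beta/4$, and the mass of any point by at least $\frac14$. After the first update in $\mathcal I$, (7) gives $P_j\ge(\beta/4)P_j^0$. Hence, if $U_j\ge1$,
$$1\ge\tfrac\beta4P_j^0(K_j^*)\,(1+\tfrac\beta4)^{U_j-1-F_j}\,4^{-F_j}.$$
Taking logarithms gives $U_j\le C[1+\operatorname{lg}(\Delta_K/\varepsilon_j)+F_j]$. We claim that
$$U_j\le C[\operatorname{lg}(\Delta_*/\varepsilon_j)+F_j].\tag{15}$$
For $\Delta_*=4\rho$ this holds because $\Delta_K\le\rho$ and $\operatorname{lg}(4\rho/\varepsilon_j)\ge1$. When $\mathcal I$ starts at $0$ and $\Delta_*=\Delta_K$, only the case $\Delta_K\le\varepsilon_j$, $F_j=0$ needs proof. There $K_r$ is never refuted, and the other points have initial mass at most $\beta/2$. So no update occurs.

*Step 3: summation.* For $\varepsilon>\varepsilon_0$ the left side of (14) is zero. Otherwise choose $i$ with $\varepsilon\le\varepsilon_i<2\varepsilon$. Suppose that
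$$D_k>\kappa\big(\kappa(2R+3)+1\big)\varepsilon_i.$$
By (12), either $\bar\nu_k>\varepsilon_i$, or $\mu_k>0$ and $i_k\le i$. By Step 1, the number of such $k$ is at most $F_i+\sum_{j\le i}U_j$. The definition of $\operatorname{lg}$ gives
$$\sum_{j\le i}\operatorname{lg}\frac{\Delta_*}{\varepsilon_j}\le\operatorname{lg}^2\frac{\Delta_*}{\varepsilon_i},\qquad\sum_{j\le i}F_j\le\sum_{k\in\mathcal I}\operatorname{lg}\frac{\bar\nu_k}{\varepsilon_i}.$$
With (15), this proves (14). ∎

*Proof of Theorem 1:* Existence and uniqueness follow from Lemma 1. Put $W_k=\max_{-1\le j\le k}2^{j-k}\nu_j$. We first show that
$$H_k\le C(D_k+W_k).\tag{16}$$
Suppose the guard is used. In regular windows $a_k\le C$, and (11) gives (16). In the others $W_k>\frac12$, and Lemma 1 gives (16).

Now let $\zeta$ be globally Lipschitz. Then $a_k\le C(1+|\sigma_k|)$, so (10) and (11) give
$$a_{k+1}\le C_3(1+\nu_k+a_kD_k).$$
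Let $\theta=1/(4C_0C_3)$, and call $k$ *large* if $1+\nu_k\le\theta a_k$. If $k$ is not large, then $a_{k+1}\le C(1+\nu_k)$. If $k$ is large, then $\bar\nu_k\le\theta$ and $a_{k+1}\le Ca_k$, and in fact $a_{k+1}\le a_k/2$ unless $D_k>C_0\theta$. By Lemma 3, a run of consecutive large indices contains at most $C_0\operatorname{lg}^2(4\rho/\theta)$ such exceptions.

Given $k$, let $k'\in\{0,\dots,k\}$ be least such that $k',\dots,k-1$ are all large. Either $k'=0$ or $k'-1$ is not large, so $a_{k'}\le C(1+W_{k'})$. Therefore
$$a_k\le C\,2^{k'-k}a_{k'}\le C(1+W_k).$$
Since $D_k\le2\rho$, (11) now gives (16).

From (10) and (16), with $D_{-1}=0$,
$$E_k\le C(D_k+D_{k-1}+W_k).$$
We have
$$\#\{k:W_k>\varepsilon\}\le\sum_{j\ge-1}\operatorname{lg}(\nu_j/\varepsilon),\qquad \bar\nu_k\le\max(\nu_{k-1},\nu_k).$$
Lemma 3 thus gives (8) with $\Delta_K$ in place of $\Delta$. As $\Delta_K\le C\Delta$, rescaling $\varepsilon$ proves (8).

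For (a) with $q=\infty$, the right side of (8) vanishes when $\varepsilon>\max(\Delta,\sup\nu_k)$. For finite $q$, multiply (8) by $\varepsilon^{q-1}$ and integrate. For $i=1,2$, the integral $\int_0^\infty\varepsilon^{q-1}\operatorname{lg}^i(a/\varepsilon)\,d\varepsilon$ is a finite multiple of $a^q$, which gives the estimate. If $\nu$ is bounded, then so are $x$, $\sigma_k$, $z$, $\phi$ and $g$, and hence $u$.

For (b), the right side of (8) is finite for every $\varepsilon>\limsup\nu_k$. The statement about the guard follows from $|\hat s|\le C(H_k+\nu_k)\le C(E_k+\nu_k)$.

For (c), repeat the argument from window $k_0$, using Lemma 3 with $\Delta_*=4\rho$. That case of the lemma assumes nothing about the weights at the start of $\mathcal I$. ∎

Without noise, (8) says that the error exceeds $\varepsilon$ in only $O(\log^2(1/\varepsilon))$ windows as $\varepsilon\to0$. These windows may occur late, since the reference may excite a new direction at any time. Part (b) excludes recurrent bursts that are large relative to the noise, although the controller does not know the noise level. Part (c) covers abrupt faults, such as a loss of actuator effectiveness.

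## IV. EXTENSIONS AND LIMITATIONS

### A. Removing the Prior Bound

***Theorem 2:*** *Let A1 hold, and fix $h>0$ and $0<q<\infty$. There is a randomized controller that uses no prior bounds, takes at most $2m+1$ samples per window, and uses the guard only if $\zeta$ is not globally Lipschitz, with the following property. Take any $\alpha$, invertible $\Lambda$ and $x(0)$, and any nonrandom $w,d$ with $\sum_k\nu_k^q<\infty$. Then, almost surely, $x$ and $u$ are bounded, $g=0$ after a finite time, and*
$$\sum_kE_k^q<\infty.$$
*In particular $e(t)\to0$. If $y$ is measured continuously, a deterministic controller gives the same conclusions.*

*Proof:* We use a switching search, in the spirit of [20]. Stage $i=1,2,\dots$ starts at some window $k_i$ and runs a freshly initialized controller of Section III with $N=N_i:=1+\operatorname{val}(i)$. Every positive integer occurs infinitely often among the $N_i$.

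In each window, draw an independent integer $\lambda_k\ge1$ with $\Pr(\lambda_k=j)=2^{-j}$. Take at most $m$ extra samples, at the instants that (4) prescribes for $\lambda_k$. They do not enter $\mu_k$. Let $T_k$ be the maximum of $|y-x_r|$ over all samples of the window, so that
$$|\sigma_k|\le T_k\le E_k+\nu_k.$$
End stage $i$ after the first window $k$ for which
$$\sum_{j=k_i}^kT_j^q>i\,(1+|\sigma_{k_i}|)^q.\tag{17}$$

Let $N^*$ be an integer for which the bounds in A2 are true. The plan and the guard do not depend on $N$, and $\mathcal K$ grows with $N$. So Lemma 1 applies in stage $i$ with $\max(N_i,N^*)$ in place of $N$, and the solution is global.

If $N_i=N^*$, Theorem 1(a) bounds the left side of (17) by $C'(1+|\sigma_{k_i}|)^q$, with $C'$ independent of $i$. Such a stage cannot end once $i>C'$. Hence there is a final stage $i$, and $\sum_kT_k^q<\infty$.

Let $\lambda'$ be the integer that Lemma 2 assigns to $\max(N_i,N^*)$. All late windows are regular, since $\nu_k\to0$. In each late window with $\lambda_k=\lambda'$, the first inequality in (11) applies to the extra samples. With (10), it gives $E_k\le C''(T_k+\nu_k)$ for a constant $C''$ independent of $k$. Thus
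$$\sum_k\mathbf 1\{\lambda_k=\lambda'\}\,E_k^q<\infty.\tag{18}$$

For a fixed integer $j\ge1$, put
$$X_k=\mathbf 1\{\lambda_k=j\}\min(1,E_k^q),\qquad\bar X_k=2^{-j}\min(1,E_k^q).$$
The value $E_k$ depends only on earlier draws, so $\bar X_k$ is the conditional mean of $X_k$. The partial products of $(1-X_k/2)/(1-\bar X_k/2)$ form a nonnegative martingale and are therefore bounded almost surely. Consequently, almost surely and for all $j$ at once, $\sum X_k<\infty$ implies $\sum\bar X_k<\infty$. By (18), $\sum E_k^q<\infty$.

There are finitely many stages, so the gains are bounded. The statements about $x$, $u$ and $g$ follow as in Theorem 1.

With continuous measurements, omit the draws and use $T_k=\sup_{I_k}|y-x_r|$. Then $E_k\le T_k+\nu_k$ directly. ∎

For $w=d=0$, the deterministic version gives the conclusion of [1, Theorem 1] with the same measurements, without knowing the sign of $b$, and with $e\in L^q$ for any preassigned $q>0$.

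### B. The Input and the Cost

Let $\phi_r=[v_r^T,\zeta(x_r)^T]^T$. The input $u^*=K^*\phi_r$ is the one that keeps the undisturbed target system on the trajectory $x_r$.

***Corollary 1:*** *Suppose that $u_r$ is Lipschitz in time and that $\sum_k\sqrt{\nu_k}<\infty$. In the setting of Theorem 1, or almost surely in that of Theorem 2 with $q=\frac12$, we have $u-u^*\to0$, and for every locally Lipschitz cost $c$,*
$$\int_0^\infty|c(x,u)-c(x_r,u^*)|\,dt<\infty.$$

*Proof:* All signals are bounded, and in this proof constants may depend on the run. Put $S_k=E_k+\nu_k$ and $f=(K_k-K^*)\phi_r$. On $I_k$ the function $f$ is Lipschitz, uniformly in $k$, and
$$|u-u^*-f|=|K_k(\phi-\phi_r)+g|\le CS_k.$$
The tracking error satisfies
$$\dot e=Ae+B[\alpha^T(\zeta(x)-\zeta(x_r))+\Lambda(u-u^*)]+w.$$
Integrating shows that $|\int f\,dt|\le CS_k$ over every subinterval of $I_k$. Hence $|f|\le C(S_k/\tau+\tau)$ on $I_k$ for all $\tau\in(0,h]$. Optimizing over $\tau$ gives $\sup_{I_k}|u-u^*|\le C\sqrt{S_k}$. Finally, $\sum\sqrt{S_k}<\infty$ by the relevant theorem. ∎

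For a cost that depends only on the state, the accumulated cost therefore stays within a constant of the policy's simulated cost on every horizon. For a cost that also depends on $u$, the comparison is with exact tracking of $x_r$, which need not be optimal for the perturbed plant.

### C. Three Limitations

***Proposition 1:*** *Consider deterministic causal controllers that use only a bounded number of samples per window and produce locally integrable inputs.*

*(i) A uniform grid does not suffice. There are a bounded reference and two linear plants for which no controller that samples only at the times $t_k$ satisfies (8) on both.*

*(ii) Samples alone do not suffice for superlinear $\zeta$. For every controller there is $\alpha$ such that the solution of $\dot x=\alpha x^2+u$, $x(0)=1$, escapes in finite time.*

*(iii) Linear gain needs a prior bound. Let $\dot x=\alpha x+bu$ and $x_r=0$. Suppose a controller achieves $\sup|x|\le C\sup|d|$ for all $d$ when $(\alpha,b)=(0,1)$ and $x(0)=0$. Then for some $\alpha,b>0$ its noise-free solution from $x(0)=1$ is unbounded.*

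*Proof:* (i) Take $\ddot x_1=bu$ with $b_r=1$. Let $u_r=-\omega^2x_{r,1}$ and $x_{r,1}=\cos\omega t$, with period $h$, and let $e(0)=0$ and $w=d=0$. For $b=1$, (8) forces $e\equiv0$. So the controller answers the constant samples $(1,0)$ with $u=u_r$. For $b=2$ this input gives $x_1=2\cos\omega t-1$, which has the same samples. The input is therefore unchanged, and $e$ does not tend to zero.

For the remaining parts write $\bar u(t)=\int_0^tu$.

(ii) On some initial interval the input does not depend on $\alpha$ and $|\bar u|\le\frac14$. There $\xi=x-\bar u$ satisfies $\xi(0)=1$ and $\dot\xi\ge\alpha\xi^2/2$ when $\alpha>0$. It escapes within the interval if $\alpha$ is large.

(iii) We explain the same data by two plants, as in gap-metric analyses of adaptive control [21]. Along the noise-free solution, let $U(t)=\max_{[0,t]}|\bar u|$ and $Y(t)=\max_{[0,t]}|x|$.

Fix a time $s$. Start the plant $(0,1)$ at zero, with $d=x-\bar u$ at the sampling instants up to $s$ and $d=0$ elsewhere. It receives the same input until the next sampling instant $s'$. Hence $U(s')\le C(Y(s)+U(s))$. The number of samples per window is bounded, so
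$$U(t)\le C'(Y(t)+U(t_k)),\qquad t\in I_k,$$
with $C'\ge1$ independent of $\alpha$ and $b$.

Choose $\alpha$ with $e^{\alpha h/2}\ge2C'$, and put $\xi=x-b\bar u$, so that $\dot\xi=\alpha x$. As long as $bU\le\xi/2$, we have $\dot\xi\ge\alpha\xi/2$ and $Y\le3\xi/2$. The ratios $r_k=U(t_k)/\xi(t_k)$ then satisfy $r_0=0$ and $r_{k+1}\le\frac32C'+\frac12r_k$, so $r_k\le3C'$. It follows that
$$U/\xi\le C'':=C'(\tfrac32+3C').$$
If $b<1/(2C'')$, continuity shows that the condition $bU\le\xi/2$ never fails. Thus $x\ge\xi/2\to\infty$. ∎

## V. SUMMARY & CONCLUSIONS

For globally Lipschitz matched uncertainty and a bounded reference known one window ahead, the MRAC-RL tracking objective can be met at any positive average sampling rate. A threshold guard extends this to locally Lipschitz nonlinearities. With a prior bound, one controller gives finite gain in every $\ell^q$, an asymptotic error at most proportional to the asymptotic noise, and recovery after parameter jumps. Without a prior bound, a randomized controller turns $\ell^q$ noise into $\ell^q$ error for a preassigned finite $q$.

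These results concern how much measurement is needed, and we report no simulations. The grids and constants grow at least exponentially with the number of parameters, and the constants also grow rapidly with $h$. Sampling instants within a window may lie close together, so only the average rate is controlled. Efficient implementations, a minimum spacing between samples, measurement delays and input constraints remain open.
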